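# Exact rates for the KKT residual and the multiplier of a slowly damped primal-dual dynamical system with Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Hu and Fang studied an inertial primal-dual system with damping $\alpha/t^q$, time scaling $t^s$ and Tikhonov coefficient $c/t^p$, under the restriction $p<1-q$. We determine how much faster the primal-dual pair can be made by dropping this restriction. We treat linearly constrained convex problems with a Lipschitz gradient and a saddle point, for $0\le q<1$, $p>0$, $s>p-q-1$ and extrapolation coefficient $\theta>1/\alpha$. The worst-case decay exponent of the KKT residual is exactly $\min\{p,\varrho\}$, where $\varrho$ is an explicit piecewise affine function of $(p,q,s)$. For constraint operators with closed range, the worst-case exponent of the multiplier error is exactly $\min\{p/2,\varrho\}$. When $-2q\le s\le p-2q$ we have $\varrho=1-q$, so neither guarantee can pass $t^{-(1-q)}$, although the objective residual and the feasibility violation are $\mathcal O(t^{-p})$. The obstruction is a resonance of the multiplier. It occurs with one scalar constraint, and the exponents remain optimal over finite-dimensional problems.

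**Keywords:** Inertial primal-dual dynamical system; Tikhonov regularization; Slow damping; KKT residual; Lower bound; Convex interpolation.

## 1. Introduction

Throughout, $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces, $f:\mathcal X\to\mathbb R$ is convex and differentiable, $A:\mathcal X\to\mathcal Y$ is bounded and linear, and $b\in\mathcal Y$. We are concerned with the problem
$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad Ax=b, \tag{1}$$
whose Lagrangian is $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$.

Without constraints, the minimizer of least norm can be approached along
$$\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0,$$
where $\epsilon(t)$ tends slowly to zero. Attouch and Czarnecki [1] treated $q=0$. For $0<q<1$, Attouch et al. [2] and László [3] obtained strong convergence together with rates.

Inertial primal-dual systems for (1) originate with Zeng et al. [4]. For damping $\alpha/t$ and a Lipschitz gradient, Boţ and Nguyen [5] proved weak convergence of the trajectory and the estimate $\|\nabla f(x(t))+A^*\lambda(t)\|=o(t^{-1/2})$. He et al. [6] kept the inertia in the primal equation only, and Chbani et al. [7] regularized both equations of that system. Zhu, Hu and Fang [8] extended the system of [7], which is the case $q=0$, $s=p$, to
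$$\begin{cases}\ddot x(t)+\dfrac{\alpha}{t^q}\dot x(t)+t^s\Big(\nabla f(x(t))+A^*\lambda(t)+\dfrac{c}{t^p}x(t)\Big)=0,\\[2mm] \dot\lambda(t)=t^{q+s}\Big(A\big(x(t)+\theta t^q\dot x(t)\big)-b-\dfrac{c}{t^p}\lambda(t)\Big),\end{cases}\qquad t\ge t_0>0. \tag{2}$$
For $\theta>1/\alpha$, $0<p<1-q$ and $p-q-1<s<1-3q$, they proved strong convergence to the minimal norm saddle point $(x^*,\lambda^*)$. Their bounds on the primal-dual gap, the objective residual and the feasibility violation are at best $\mathcal O(t^{-p})$, and hence slower than $t^{-(1-q)}$.

The obvious way to improve these results is to allow $p>1-q$. We ask whether this yields a faster primal-dual *pair*. The three quantities above do not involve $\lambda(t)$, so we consider the multiplier error $\|\lambda(t)-\lambda^*\|$ and the KKT residual
$$\mathcal R(t)=\|\nabla f(x(t))+A^*\lambda(t)\|+\|Ax(t)-b\|.$$
The latter can be evaluated without knowing a solution.

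Related results suggest that $\mathcal R(t)$ should decay like the Tikhonov coefficient. Under suitable conditions this is so for regularized first-order monotone flows [9]. Li and Xiao [10] proved it, and showed it to be sharp, for a second-order system with Hessian-driven damping and coefficient $c/t^2$. Ma et al. [11] generalized (2) by implicit Hessian damping and general coefficients, and estimated the gap, the objective residual and the feasibility violation. We know of no earlier rate for $\mathcal R(t)$ or $\|\lambda(t)-\lambda^*\|$ along (2).

The behavior of (2) turns out to be different. It is governed by the exponent
$$\varrho=\begin{cases}1+q+s, & s\le -2q,\\ 1-q, & -2q\le s\le p-2q,\\ 1+\frac{s-p}{2}, & p-2q\le s\le 2p-2q,\\ 1-q+\frac p2, & s\ge 2p-2q.\end{cases}\tag{3}$$
Suppose that $\nabla f$ is Lipschitz, a saddle point exists, $0\le q<1$, $p>0$, $\theta>1/\alpha$ and $s>p-q-1$. Our contributions are the following.

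**(a)** We prove that $\mathcal R(t)=\mathcal O(t^{-\min\{p,\varrho\}})$. If $A$ has closed range, we also prove that $\|\lambda(t)-\lambda^*\|=\mathcal O(t^{-\min\{p/2,\varrho\}})$, which gives a rate for the dual part of the strong convergence theorem of [8]. These bounds use the Lipschitz assumption, which [8] does not make.

**(b)** For every such choice of parameters, we construct problems and trajectories showing that neither exponent can be increased. In particular, in the range $-2q<s\le p-2q$ of [8, Theorem 3.3], the rate $\mathcal R(t)=\mathcal O(t^{-p})$ is guaranteed if and only if $p\le1-q$. Up to its endpoint, the restriction of [8] is thus the true threshold there.

**(c)** In that range the barrier $t^{-(1-q)}$ requires both a constraint and a non-quadratic objective. It is therefore invisible to the unconstrained theory and to experiments on quadratic programs.

Section 2 collects notation and auxiliary lemmas. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

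## 2. Preliminary results

The following condition is in force in the whole paper.

**Assumption 2.1.** $\alpha>0$, $\ \theta>1/\alpha$, $\ c>0$, $\ 0\le q<1$, $\ p>0$ and $s>p-q-1$.

We call problem (1) *admissible* if $f$ is convex, $\nabla f$ is $L$-Lipschitz for some $L>0$, and the saddle point set $\Omega$ of $\mathcal L$ is nonempty. By the Cauchy–Lipschitz theorem, data prescribed at any time then determine a unique solution of (2) on $[t_0,+\infty)$. As in [8], let
$$\mathcal L_t(x,\lambda)=\mathcal L(x,\lambda)+\frac{c}{2t^p}(\|x\|^2-\|\lambda\|^2).$$

We work in the time $u=t^{1-q}/(1-q)\ge u_0$, and a prime denotes $d/du=t^q\,d/dt$. Put
$$k=2q+s,\qquad \beta=t^k,\qquad \epsilon=\frac c{t^p},\qquad \gamma=\alpha-\frac{q}{(1-q)u},\qquad g=\nabla f(x).$$
Then (2) becomes
$$x''+\gamma x'+\beta(g+A^*\lambda+\epsilon x)=0,\qquad \lambda'=\beta\big(A(x+\theta x')-b-\epsilon\lambda\big). \tag{4}$$
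We also set
$$\kappa=\beta\epsilon,\qquad K=1+\kappa,\qquad W=\frac{\sqrt K}{u},\qquad S=\frac{k}{1-q},\qquad P=\frac p{1-q}.$$

The letters $C$ and $c_0$ denote positive constants that may change from line to line. We write $\phi\lesssim\psi$ if $\phi\le C\psi$ for large $u$, and $\phi\asymp\psi$ if the reverse holds as well. By Assumption 2.1,
$$\beta'=\frac Su\beta,\qquad \epsilon'=-\frac Pu\epsilon,\qquad \gamma\theta-1\to\alpha\theta-1>0,\qquad \frac{K}{u\kappa}\to0. \tag{5}$$
Comparing powers of $t$ in the four cases of (3) gives
$$t^{-\varrho}\asymp W\Big(\frac1\beta+\frac1{\sqrt\beta}+\frac1K\Big). \tag{6}$$

For a continuous function $\psi$, define its average $\bar\psi$ by
$$\theta\bar\psi'+\bar\psi=\psi,\qquad \bar\psi(u_0)=\psi(u_0).$$
Thus $\bar\psi(u)=\int\psi\,d\mathbb P_u$, where $\mathbb P_u$ is the probability measure on $[u_0,u]$ with $\mathbb P_u([u_0,\tau])=e^{-(u-\tau)/\theta}$. Splitting the integral at $u/2$ shows that a bound $\|\psi\|\lesssim u^{-\mu}$ passes to $\bar\psi$.

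**Lemma 2.1.** *Let $Z\ge0$ be locally absolutely continuous, and let $\Psi>0$ be $C^1$ with $|\Psi'|\lesssim\Psi/u$. If*
$$Z'\le-c_0\frac\kappa KZ+\frac CuZ+C\frac\kappa K\Psi$$
*for almost all large $u$, then $Z\lesssim\Psi$.*

*Proof.* By (5), $(Z/\Psi)'\le\frac\kappa K\big(C-\frac{c_0}2Z/\Psi\big)$ for almost all large $u$. So $Z/\Psi$ decreases whenever it exceeds $2C/c_0$. ∎

The next result is due to Azagra and Mudarra [12]. For finite sets it is the interpolation theorem of Taylor et al. [13].

**Lemma 2.2** ([12]). *Let $\mathcal S$ be any nonempty subset of a Hilbert space $\mathcal X$, and let $L>0$. Suppose that $f_0:\mathcal S\to\mathbb R$ and $G_0:\mathcal S\to\mathcal X$ satisfy*
$$f_0(y)-f_0(x)-\langle G_0(x),y-x\rangle\ge\frac1{2L}\|G_0(y)-G_0(x)\|^2,\qquad x,y\in\mathcal S. \tag{7}$$
*Then there is a convex $f:\mathcal X\to\mathbb R$ with $L$-Lipschitz gradient such that $f=f_0$ and $\nabla f=G_0$ on $\mathcal S$. Conversely, every convex function with $L$-Lipschitz gradient satisfies (7).*

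We also need rotations that do not return too close to their starting point.

**Lemma 2.3.** *For each $\delta\in[0,1]$ there is a probability measure $\nu(d\omega)$ on $[1,2]$, finitely supported if $\delta>0$, such that*
$$\|e^{i\omega\tau}-1\|_{L^2(\nu)}\ge c_0\min\{\tau,\tau^{-\delta}\},\qquad \tau>0.$$

*Proof.* For $\tau\le3$ this holds for every $\nu$, since $\tau\le\omega\tau\le6<2\pi$. Let $\tau\ge3$. If $\delta=0$, take Lebesgue measure. The squared norm is then $2-2(\sin2\tau-\sin\tau)/\tau\ge2/3$.

If $\delta>0$, fix an integer $d>1/\delta$. For small $c_*>0$ there are $\omega_1,\dots,\omega_d\in[1,2]$ with
$$\max_i\operatorname{dist}(l\omega_i,\mathbb Z)\ge c_*l^{-\delta}\qquad\text{for all integers }l\ge1,$$
because the set of vectors violating this has measure at most $\sum_l(2c_*l^{-\delta})^d<1$. Let $\nu$ be uniform on $\{1,\omega_1,\dots,\omega_d\}$, and write $\tau=2\pi(l+\zeta)$ with $l\ge0$ an integer and $|\zeta|\le\frac12$. If $l=0$ or $|\zeta|\ge c_*l^{-\delta}/4$, the frequency $1$ gives the bound. Otherwise $\operatorname{dist}(\omega_i(l+\zeta),\mathbb Z)\ge c_*l^{-\delta}/2$ for some $i$, and $\omega_i$ gives it. ∎

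## 3. Convergence analysis

In this section (1) is admissible and $(x,\lambda)$ is an arbitrary solution. We write
$$w=x',\qquad r=g+A^*\lambda+\epsilon x=\nabla_x\mathcal L_t(x,\lambda),\qquad \Gamma(x)=\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*).$$
We begin with an energy of the type used in [6, 7, 8].

**Lemma 3.1.** *The functions $x$, $\bar x$ and $\bar\lambda$ are bounded, and $\|\lambda\|\lesssim\sqrt K$.*

*Proof.* Put $X=x-x^*$, $Y=\lambda-\lambda^*$ and
$$\mathcal E=\theta^2\beta\Gamma(x)+\frac12\|X+\theta w\|^2+\frac{\gamma\theta-1}2\|X\|^2+\frac\theta2\|Y\|^2+\frac{\theta^2\kappa}2\big(\|x\|^2+\|\bar\lambda\|^2\big).$$
By (4),
$$(X+\theta w)'=(1-\gamma\theta)w-\theta\beta(\nabla\Gamma(x)+A^*Y)-\theta\kappa x,\qquad Y'=\beta A(X+\theta w)-\kappa\lambda.$$
The terms containing $A$ cancel in $\mathcal E'$, and we obtain
$$\mathcal E'=-\theta(\gamma\theta-1)\|w\|^2-\theta\beta\langle\nabla\Gamma(x),X\rangle-\theta\kappa\big[\langle x,X\rangle+\langle\lambda,Y\rangle-\langle\bar\lambda,\lambda-\bar\lambda\rangle\big]+\mathcal O(\mathcal E/u).$$
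Here $\langle\nabla\Gamma(x),X\rangle\ge\Gamma(x)\ge0$, and twice the bracket is at least
$$\|x\|^2+\|X\|^2+\|Y\|^2+\|\bar\lambda\|^2-\|x^*\|^2-\|\lambda^*\|^2.$$
Since $\kappa/K\le\min\{1,\kappa\}$, Lemma 2.1 applies with $\Psi=K$ and gives $\mathcal E\lesssim K$. This bounds $\lambda$ as stated. If $\kappa$ is bounded, then so are $X$, $Y$ and their averages. If $\kappa\to+\infty$, the last term of $\mathcal E$ bounds $x$ and $\bar\lambda$, and hence $\bar x$. ∎

To estimate velocities we average the system before differentiating it. The nonlinearity is then controlled by the averaged Bregman distance
$$D(u)=\int\big[f(x(u))-f(x(\tau))-\langle g(\tau),x(u)-x(\tau)\rangle\big]\,d\mathbb P_u(\tau).$$
Comparing the present point with a weighted past is the idea behind the multipliers of Zames and Falb [14].

With $\varphi=\langle g,x\rangle-f(x)$ we have $D=f(x)-\langle\bar g,x\rangle+\bar\varphi$. Differentiating this expression, and applying (7) and Jensen's inequality to the definition, we get
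$$D'=\langle g-\bar g,w\rangle-\frac D\theta,\qquad D\ge\frac1{2L}\|g-\bar g\|^2. \tag{8}$$
Let $n=\bar x'$ and $m=\bar\lambda'$, so that $w=n+\theta n'$ and $\lambda=\bar\lambda+\theta m$. Define $E=(E_1,E_2)$ by
$$\theta E_1=n'+\gamma n+\beta(\bar g+A^*\bar\lambda+\epsilon\bar x),\qquad \theta E_2=m-\beta(Ax-b-\epsilon\bar\lambda). \tag{9}$$

**Lemma 3.2.** *We have*
$$\|n'\|^2+K\|n\|^2+\|m\|^2+\beta D+\frac{\|E\|^2}\kappa\lesssim W^2. \tag{10}$$
*In particular, $\|w\|\lesssim W$.*

*Proof.* Subtracting (9) from (4) and dividing by $\theta$ gives
$$n''+\gamma n'+\kappa n+\beta(\bar g'+A^*m)=-E_1,\qquad m'+\kappa m-\beta A(n+\theta n')=-E_2. \tag{11}$$
Now divide (9) by $\beta$, differentiate, and compare with (11). The function $\Xi=\theta E'+E$ satisfies
$$\Xi_1=\frac Su(\theta E_1-n'-\gamma n)+\gamma'n-\frac{P\kappa}u\bar x,\qquad \Xi_2=\frac Su(\theta E_2-m)-\frac{P\kappa}u\bar\lambda. \tag{12}$$
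Define
$$\mathcal F_0=\frac12\|w\|^2+\frac{\gamma\theta-1+\theta^2\kappa}2\|n\|^2+\frac\theta2\|m\|^2+\beta D,\qquad \mathcal F=\mathcal F_0+\theta^2\langle E_1,n\rangle+\frac{5\theta^2}\kappa\|E\|^2.$$
Since $|\langle E_1,n\rangle|\le\frac\kappa4\|n\|^2+\frac1\kappa\|E_1\|^2$, the function $\mathcal F$ is comparable to the left side of (10).

By (11),
$$w'=(1-\gamma\theta)n'-\theta\kappa n-\beta(g-\bar g)-\theta\beta A^*m-\theta E_1.$$
In $\mathcal F_0'$ the terms containing $A$ cancel, and by (8) so do those containing $g-\bar g$. Hence
$$\mathcal F_0'=-\theta(\gamma\theta-1)\|n'\|^2-\theta\kappa(\|n\|^2+\|m\|^2)-\frac{\beta D}\theta-\theta\langle E_1,n+\theta n'\rangle-\theta\langle E_2,m\rangle+\mathcal O(\mathcal F_0/u).$$
Up to $\mathcal O(\mathcal F/u)$, the terms of $\mathcal F'$ that involve $E$ or $\Xi$ add up to
$$\theta\langle\Xi_1-2E_1,n\rangle-\theta\langle E_2,m\rangle+\frac{10\theta}\kappa\langle E,\Xi-E\rangle\le\frac{\theta\kappa}2(\|n\|^2+\|m\|^2)-\frac\theta\kappa\|E\|^2+\frac{6\theta}\kappa\|\Xi\|^2,$$
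where we used Young's inequality. Finally, (12), Lemma 3.1 and (5) give
$$\frac{\|\Xi\|^2}\kappa\lesssim\frac K{u^2\kappa}\mathcal F+\frac\kappa{u^2}\lesssim\frac{\mathcal F}u+\frac\kappa KW^2.$$
So Lemma 2.1 applies to $\mathcal F$ with $\Psi=W^2$. ∎

By (9), (10) and (5),
$$\|\bar g+A^*\bar\lambda+\epsilon\bar x\|+\|Ax-b-\epsilon\bar\lambda\|\lesssim\frac K{u\beta}=o(\epsilon). \tag{13}$$
Moreover, $\|g-\bar g\|\lesssim W/\sqrt\beta$ by (8), $\|x-\bar x\|\lesssim1/u$, and $K\lesssim1+\beta$. Therefore
$$\|r-\theta A^*m\|=\|g+A^*\bar\lambda+\epsilon x\|\lesssim W\Big(\frac1\beta+\frac1{\sqrt\beta}\Big). \tag{14}$$

We first record that the quantities which do not involve $\lambda(t)$ follow the Tikhonov coefficient for every $p$.

**Lemma 3.3.** *$\|Ax(t)-b\|$, $|f(x(t))-f(x^*)|$ and $\Gamma(x(t))$ are all $\mathcal O(t^{-p})$.*

*Proof.* The first bound follows from (13) and Lemma 3.1. Averaging the inequality $f(x^*)\ge\langle g,x^*\rangle-\varphi$ and using (13), we get
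$$f(x)-f(x^*)\le D+\langle\bar g,x-x^*\rangle=D-\langle\bar\lambda,Ax-b\rangle+\mathcal O(\epsilon)\lesssim\epsilon,$$
because $D\lesssim K/(u^2\beta)=o(\epsilon)$. It remains to use $0\le\Gamma(x)=f(x)-f(x^*)+\langle\lambda^*,Ax-b\rangle$. ∎

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and that (1) is admissible. Then every solution of (2) satisfies:*

*(i) $\|\nabla_x\mathcal L_t(x(t),\lambda(t))\|=\mathcal O(t^{-\varrho})$.*

*(ii) $\mathcal R(t)=\mathcal O(t^{-\min\{p,\varrho\}})$.*

*(iii) If $A$ has closed range, then $\|\lambda(t)-\lambda^*\|=\mathcal O(t^{-\min\{p/2,\varrho\}})$.*

*Proof.* **(i)** We distinguish two cases.

**Case I:** $k\le p$. Here $K\asymp1$, so the claim follows from (14), (6) and $\|m\|\lesssim W$.

**Case II:** $k>p$. Here $K\asymp\kappa\to+\infty$. Fix a large $U$ and work on $[U/2,U]$, where $\beta$, $\kappa$ and $W$ are comparable to their values at $U$. All constants below are independent of $U$. Put
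$$\Lambda=\min\{\kappa(U),\sqrt{\beta(U)}\},\qquad \sigma^2=\frac{\kappa(U)}{\beta(U)\Lambda}.$$
By (6), we must show that $\|r(U)\|\lesssim W/\Lambda$. The definitions imply
$$\Lambda+\sqrt\kappa\lesssim\sqrt\beta\lesssim\beta\sigma,\qquad \frac{\Lambda\kappa}{\beta\sigma}\lesssim\sqrt{\kappa\Lambda}. \tag{15}$$

Let $\Pi$ and $\tilde\Pi$ be the spectral projections of $A^*A$ and $AA^*$ for $(\sigma^2,+\infty)$. By the polar decomposition, $A\Pi=\tilde\Pi A$ and $\|A(I-\Pi)\|\le\sigma$. Moreover, $A:\operatorname{ran}\Pi\to\operatorname{ran}\tilde\Pi$ has an inverse $B$ with $\|B\|\le1/\sigma$.

For the lower part of the spectrum, let $\zeta=(I-\Pi)A^*m$. By (11), (10) and (15),
$$\|\zeta'+\kappa\zeta\|\le\beta\sigma^2\|w\|+\sigma\|E_2\|\lesssim\beta\sigma^2W\asymp\frac{\kappa W}\Lambda.$$
Since $\|\zeta(U/2)\|\lesssim W$, integration gives $\|\zeta(U)\|\lesssim W/\Lambda$. Together with (14), this yields $\|(I-\Pi)r(U)\|\lesssim W/\Lambda$.

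For the upper part, let $r_1=\Pi r$ and $r_2=\tilde\Pi\lambda'/\beta$. By (4), almost everywhere,
$$r'=A^*\lambda'+g'+\epsilon w+\epsilon'x,\qquad (\lambda'/\beta)'=-\theta\beta Ar-\epsilon\lambda'+(1-\gamma\theta)Aw-\epsilon'\lambda.$$
As $\|g'\|\le L\|w\|$, Lemmas 3.1 and 3.2 give
$$r_1'=\beta A^*r_2+\mathcal O(W),\qquad r_2'=-\theta\beta Ar_1-\kappa r_2+\mathcal O(W).$$
For $\eta\in(0,1)$ set
$$Q=\theta\|r_1\|^2+\|r_2\|^2+\frac{\eta\Lambda}{\beta(U)}\langle Br_2,r_1\rangle.$$
We have
$$\langle Br_2,r_1\rangle'=-\theta\beta\|r_1\|^2+\beta\|r_2\|^2-\kappa\langle Br_2,r_1\rangle+\mathcal O\big(W(\|r_1\|+\|r_2\|)/\sigma\big).$$
Hence, by (15) and with constants independent of $\eta$,
$$Q'\le-c_0\eta\Lambda\|r_1\|^2-(2\kappa-C\eta\Lambda)\|r_2\|^2+C\eta\sqrt{\kappa\Lambda}\,\|r_1\|\|r_2\|+CW(\|r_1\|+\|r_2\|).$$
Fix $\eta$ small. Then $Q\asymp\|r_1\|^2+\|r_2\|^2$, and since $\Lambda\lesssim\kappa$, Young's inequality gives $Q'\le-c_0\Lambda Q+CW^2/\Lambda$. By (4), (14) and Lemmas 3.1 and 3.2, $Q(U/2)$ is at most a power of $U$. It follows that $Q(U)\lesssim W^2/\Lambda^2$, which proves (i).

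**(ii)** This follows from (i), the boundedness of $x$ and Lemma 3.3.

**(iii)** By minimality, $\lambda^*\in\operatorname{ran}A$. The component $\lambda_0$ of $\lambda$ in $\ker A^*$ solves $\lambda_0'=-\kappa\lambda_0$, so by (5) it decays faster than every power. Since the range is closed, the other component of $\lambda-\lambda^*$ is bounded by a multiple of
$$\|A^*(\lambda-\lambda^*)\|\le\mathcal R+\|g-\nabla f(x^*)\|\le\mathcal R+\sqrt{2L\Gamma(x)}.$$
Now apply (ii) and Lemma 3.3. ∎

**Remark 3.1.** Let $s>-2q$ and $\bar\varrho=1-q+\frac12\min\{2q+s,p\}$. By (14), the averaged multiplier satisfies
$$\|\nabla f(x(t))+A^*\bar\lambda(t)\|=\mathcal O(t^{-\min\{p,\bar\varrho\}}).$$
When $A=0$ and $b=0$, this is a bound on $\mathcal R(t)$ itself. We have $\bar\varrho>\varrho$ for $-2q<s<2p-2q$. In this range, the exponent $\varrho$ is therefore due to the constraint, through the oscillating part $\lambda-\bar\lambda$ of the multiplier.

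Quadratic objectives do not meet the barrier $t^{-(1-q)}$ either.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds, $s\le p-2q$, and (1) is admissible with $f$ quadratic. Then every solution of (2) satisfies $\mathcal R(t)=\mathcal O(t^{-p})$.*

*Proof.* Let $H=\nabla^2f$. Here $K\asymp1$, so $x$ and $\lambda$ are bounded. Differentiating (4) shows that (11) holds with $(n,m,\bar g')$ replaced by $(w,\lambda',Hw)$, and $E_1$, $E_2$ replaced by
$$\gamma'w-\frac Su(w'+\gamma w)-\frac{P\kappa}ux,\qquad -\frac Su\lambda'-\frac{P\kappa}u\lambda.$$
Put
$$\mathcal G=\frac12\|w+\theta w'\|^2+\frac{\gamma\theta-1+\theta^2\kappa}2\|w\|^2+\frac\theta2\|\lambda'\|^2+\frac{\theta^2\beta}2\langle Hw,w\rangle.$$
The computation made for $\mathcal F_0$ gives
$$\mathcal G'=-\theta(\gamma\theta-1)\|w'\|^2-\theta\kappa(\|w\|^2+\|\lambda'\|^2)-\theta\beta\langle Hw,w\rangle+\mathcal O\big((\mathcal G+\kappa\sqrt{\mathcal G})/u\big).$$
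By Young's inequality and Lemma 2.1, $\mathcal G\lesssim u^{-2}$. Hence $\|r\|=\|w'+\gamma w\|/\beta\lesssim1/(u\beta)=o(\epsilon)$, and Lemmas 3.1 and 3.3 complete the proof. ∎

## 4. Worst-case examples

We now show that the exponents in Theorem 3.1 (ii) and (iii) cannot be improved. The main example is the following.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and $s>-2q$. Let $\delta\in[0,1]$ and $\varrho_\delta=\varrho+\delta(2q+s)/2$. There is an admissible problem with $\mathcal Y=\mathbb R$ and unique multiplier $\lambda^*=0$, in a separable space $\mathcal X$ which is finite-dimensional if $\delta>0$, with the following property. For some solution of (2) and some sequence $t_j\to+\infty$,*
$$\|\nabla_x\mathcal L_{t_j}(x(t_j),\lambda(t_j))\|\ge c_0t_j^{-\varrho_\delta},\qquad \mathcal R(t_j)\ge c_0t_j^{-\min\{p,\varrho_\delta\}}.$$
*If $s\le2p-2q$, then also $|\lambda(t_j)-\lambda^*|\ge c_0t_j^{-\varrho_\delta}$.*

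We prescribe the trajectory, read the gradient off (4), and obtain $f$ from Lemma 2.2. The trajectory combines three motions:

- a slow drift, driven by the decay of $\epsilon$;
- a primal rotation with frequencies of order $\sqrt\beta$;
- an oscillation of the multiplier at its natural frequency $\sqrt\theta\,\beta$.

The convexity of $f$ along the drift leaves room in (7) to excite the rotation. The rotation in turn leaves room to force the multiplier in resonance.

Rotating trajectories were interpolated for the discrete heavy-ball method by Goujaud et al. [15], and with mixtures of frequencies by Pasechnyuk-Vilensky and Takáč [16]. Scalar trajectories prescribed on widely separated scales appear in Siegel and Wojtowytsch [17]. What is added here is the resonant multiplier and its coupling to the other two motions.

Since $k>0$, by (5) we can fix $u_*\ge\max\{1,u_0\}$ such that
$$\beta\ge1,\qquad \epsilon\le\tfrac12,\qquad \gamma\ge\tfrac\alpha2,\qquad K/\kappa\le u/2\qquad\text{for }u\ge u_*.$$
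Put $u_j=4^ju_*$ and $I_j=[u_j,u_j+1]$ for $j\ge1$. Until the end of the proof of Theorem 4.1, estimates hold on all of $[u_*,+\infty)$, with constants independent of $j$. We first construct the drift.

**Lemma 4.1.** *There is a bounded $C^2$ function $z\ge1$ on $[u_*,+\infty)$, with $z'>0$, such that $g_1=-(z''+\gamma z')/\beta-\epsilon z$ is locally Lipschitz and:*

*(i) $g_1\le-\epsilon$ and $g_1\to0$;*

*(ii) $0\le g_1'\le L_1z'$ almost everywhere, for some $L_1>0$;*

*(iii) $z'\ge c_0/u$ and $g_1'\ge c_0K/(\beta u)$ almost everywhere on each $I_j$.*

*Proof.* Let $\ell_j=K(u_j)/\kappa(u_j)\in[1,u_j/2]$. Then $\sum_j\ell_j/u_j<+\infty$, because $u\kappa$ is a multiple of a positive power of $u$. Let $F_j$ be the tent function with support $[u_j-\ell_j,u_j+1]$ and peak value $F_j(u_j)=1/u_j$. These supports are disjoint. For $\eta_0>0$ put $F=\eta_0(u^{-1-P}+\sum_jF_j)$, and solve
$$z''+\gamma z'=F,\qquad z(u_*)=1,\qquad z'(u_*)=F(u_*).$$
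The function $F$ is integrable, and $F\ge\eta_0/(2u_j)$ on $[u_j-\frac12,u_j]$. Since $\frac\alpha2\le\gamma\le\alpha$, variation of constants shows that $z'$ is integrable and
$$c_0\eta_0u^{-1-P}\le z'\le\frac{C\eta_0}u,\qquad z'\ge\frac{c_0\eta_0}u\ \text{ on }I_j,$$
with constants independent of $\eta_0$. As $g_1=-F/\beta-\epsilon z$, (i) follows. Moreover,
$$\beta g_1'=\frac{P\kappa}uz-F'+\frac SuF-\kappa z'.$$

We have $F'\le C\eta_0\kappa/u$ almost everywhere, and $F'\le-\eta_0/u_j$ on $I_j$. Fix $\eta_0$ small. Then $\beta g_1'\ge P\kappa/(2u)$, with the additional term $\eta_0/u_j$ on $I_j$. This proves (iii) and the lower bound in (ii).

Outside the $I_j$ we have $\beta g_1'\le C(\kappa/u+u^{-2})\le C\kappa/u$, so $g_1'\le Cu^{-1-P}\le Cz'$. On $I_j$ we have $g_1'\le CK/(\beta u)\le C/u\le Cz'$. ∎

*Proof of Theorem 4.1.* **Step 1: the trajectory.** Take $\nu$ from Lemma 2.3, and regard $\mathcal H=L^2(\nu;\mathbb C)$ as a real Hilbert space. Let
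$$\mathcal X=\mathbb R\times\mathcal H\times\mathbb R,\qquad A(z,\xi,y)=y,\qquad b=0.$$
Choose smooth functions $\chi,\chi_1:\mathbb R\to[0,1]$. The first is supported in $[\frac14,\frac34]$ and equals $1$ on $[\frac13,\frac23]$. The second is supported in $[\frac13,\frac23]$ and equals $1$ near $\frac12$. Let $\Theta'=\sqrt\beta$ and $\Phi'=\sqrt\theta\,\beta$. For $\eta\in(0,1)$, to be fixed in Step 3, set
$$N_j=\sqrt{\beta(u_j)},\qquad V_j=\frac{W(u_j)}{N_j},\qquad R_j=\eta N_j^{-\delta}V_j,\qquad a_j=\frac{\eta R_jN_j}{K(u_j)}.$$
On $I_j$ define
$$\xi(u)=R_j\chi(u-u_j)e^{i\omega\Theta(u)},\qquad \lambda(u)=a_j\chi_1(u-u_j)\cos(\Phi(u)+\phi_j),$$
and let $y$ solve
$$y+\theta y'=\frac{\lambda'}\beta+\epsilon\lambda,\qquad y(u_j)=0. \tag{16}$$
The value $y(u_j+\frac23)$ is continuous in $\phi_j$ and changes sign when $\phi_j$ increases by $\pi$. Choose $\phi_j$ so that it vanishes. Then $y$ is supported in $u_j+[\frac13,\frac23]$.

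Extend $\xi,y,\lambda$ by zero outside the $I_j$, and put $x=(z,\xi,y)$ with $z$ from Lemma 4.1. By (16), the second equation of (4) holds. We *define* $g=(g_1,g_2,g_3)$ by the first equation.

**Step 2: estimates on $I_j$.** We omit the index $j$. Until $\eta$ is fixed, constants do not depend on it. Differentiating $\xi$ gives $g_2=(\omega^2-\epsilon)\xi+G$, where
$$G=-\frac R\beta\Big[\chi''+\gamma\chi'+i\omega\big(2\sqrt\beta\chi'+\gamma\sqrt\beta\chi+(\sqrt\beta)'\chi\big)\Big]e^{i\omega\Theta}.$$
The rotating part of $\xi'$ is orthogonal to both $\xi$ and $\omega^2\xi$. Consequently,
$$\|G\|\le\frac{CR}N,\quad \|G'\|\le CR,\quad \|\xi'\|\le CR(N\chi+1),\quad |\langle\xi,\xi'\rangle|+|\langle\omega^2\xi,\xi'\rangle|\le CR^2. \tag{17}$$

Next, $|\lambda^{(i)}|\le Ca\beta^i$ for $i=0,1,2$. Solving (16) and integrating the term $\lambda'/\beta$ by parts, we get $|y|\le CaK/\beta\le Ca$. Then (16) gives $|y'|\le Ca$ and $|y''|\le Ca\beta$. Using the derivative of (16) to eliminate $y''$ from $g_3$, we find
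$$\theta\beta g_3=-\big[(\lambda'/\beta)'+\theta\beta\lambda\big]-(\epsilon\lambda)'-(\gamma\theta-1)y'-\theta\kappa y.$$
The choice of $\Phi$ cancels the terms of order $a\beta$ in the bracket, which equals
$$a\big[(\chi_1'/\beta)'\cos(\Phi+\phi)-2\sqrt\theta\,\chi_1'\sin(\Phi+\phi)\big].$$
So $\beta g_3$ is bounded by $CaK$, and its derivative by $CaK\beta$. By the definition of $a$,
$$|g_3|+|y|\le\frac{C\eta R}N,\qquad |g_3'|+|y'|\le C\eta RN. \tag{18}$$

**Step 3: the interpolation inequality.** Let $u,v\ge u_*$ be distinct, in either order. Let $J$ be the segment between them, and write $\Delta\psi=\psi(v)-\psi(u)$. Split
$$\mathcal D=\int_u^v\langle g(\tau)-g(u),x'(\tau)\rangle\,d\tau=\mathcal D_1+\mathcal D_2+\mathcal D_3$$
according to the three components. We claim that, for small $\eta$, there is $L$ independent of $u,v$ with
$$\mathcal D\ge\frac1{2L}\|\Delta g\|^2. \tag{19}$$
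Parts (ii) and (iii) of Lemma 4.1 give, for a fixed $c_1>0$,
$$\mathcal D_1\ge\frac{|\Delta g_1|^2}{2L_1},\qquad \mathcal D_1\ge c_1\sum_jV_j^2\,|J\cap I_j|^2. \tag{20}$$
It therefore suffices to prove
$$\tfrac12\mathcal D_1+\mathcal D_2+\mathcal D_3\ge c_0\big(\|\Delta g_2\|^2+|\Delta g_3|^2\big). \tag{21}$$

**Case I:** $u$ and $v$ lie in the same $I_j$. Put
$$h=|u-v|,\qquad M^2=V^2h^2+\|\Delta\xi\|^2,\qquad \chi^*=\max_{\tau\in J}\chi(\tau-u_j).$$
We have $|\Delta\Theta|\asymp Nh\le N$ and $\|\Delta\xi\|\ge R\chi^*\|e^{i\omega\Delta\Theta}-1\|-CRh$. The definition of $R$ and Lemma 2.3 thus give
$$Rh\le\eta N^{-\delta}M,\qquad R\chi^*\min\{Nh,N^{-\delta}\}\le CM. \tag{22}$$
Multiplying these inequalities, we obtain $R^2\chi^*h\min\{Nh,1\}\le C\eta M^2$. Now
$$\mathcal D_2=\frac12\langle(\omega^2-\epsilon(u))\Delta\xi,\Delta\xi\rangle-\int_u^v(\epsilon(\tau)-\epsilon(u))\langle\xi,\xi'\rangle\,d\tau+\int_u^v\langle G(\tau)-G(u),\xi'\rangle\,d\tau.$$
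Since $\omega^2-\epsilon\ge\frac12$, (17) yields
$$\mathcal D_2\ge\tfrac14\|\Delta\xi\|^2-CR^2h^2-CR^2h\min\{h,N^{-1}\}(N\chi^*+1)\ge\tfrac14\|\Delta\xi\|^2-C\eta M^2.$$
Also $\|\Delta g_2\|\le4\|\Delta\xi\|+CRh\le CM$.

Both $\mathcal D_3$ and $\Delta g_3$ vanish unless $\chi^*=1$. If $\chi^*=1$, then (18), (22) and $\delta\le1$ give
$$|\Delta g_3|\le C\eta R\min\{Nh,N^{-1}\}\le CM,\qquad |\mathcal D_3|\le C\eta^2R^2\min\{N^2h^2,h\}.$$
If $Nh\le N^{-\delta}$, then $RNh\le CM$ by (22). Otherwise (22) gives $R\le CN^\delta M$, and so $R^2h\le CM^2$. In both situations $|\mathcal D_3|\le C\eta^2M^2$.

By (20), the left side of (21) is at least $(\min\{c_1/2,1/4\}-C\eta)M^2$. This proves (21) for small $\eta$.

**Case II:** no $I_j$ contains both $u$ and $v$. Let $\Sigma$ be the sum of $V_j^2$ over those $j$ for which $J$ meets $u_j+[\frac14,\frac34]$. For each such $j$ we have $|J\cap I_j|\ge\frac14$, so $\mathcal D_1\ge c_1\Sigma/16$. On the other hand,
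$$\mathcal D_2+\mathcal D_3=\int_u^v\big(\langle g_2,\xi'\rangle+g_3y'\big)\,d\tau-\langle g_2(u),\Delta\xi\rangle-g_3(u)\Delta y.$$
By (17) and (18), on $u_j+[\frac14,\frac34]$ the integrand is bounded by $CR_j^2$, and $\xi,y,g_2,g_3$ are bounded by $CR_j$. All of these vanish outside such intervals. Therefore
$$|\mathcal D_2+\mathcal D_3|+\|\Delta g_2\|^2+|\Delta g_3|^2\le C\eta^2\Sigma,$$
and (21) again holds for small $\eta$. We fix such an $\eta$, and (19) is proved.

**Step 4: the problem.** The curve $x$ is injective because $z'>0$. On its image define
$$f_0(x(u))=\int_{u_*}^u\langle g,x'\rangle\,d\tau,\qquad G_0(x(u))=g(u).$$
Then (19) is exactly (7). Lemma 2.2 provides a convex $f$ with Lipschitz gradient and $\nabla f(x(u))=g(u)$. Thus $(x,\lambda)$ solves (4) on $[u_*,+\infty)$, and it extends backwards to $u_0$.

Since $V_j\to0$, we have $x(u)\to\hat x=(\lim z,0,0)$ and $g(u)\to0$. Hence $\nabla f(\hat x)=0$ and $(\hat x,0)\in\Omega$. The set $\Omega$ is a Cartesian product and $A^*$ is injective, so $0$ is the only multiplier.

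**Step 5: the lower bounds.** Since $\Phi'\to+\infty$, for large $j$ there is a point of $u_j+[\frac13,\frac23]$ at which $|\lambda|=a_j$. Let $t_j$ be the corresponding value of $t$, and consider the vectors $g+A^*\lambda$ and $g+A^*\lambda+\epsilon x$ at that time.

By Step 2, the second component of each has norm at least $R_j(\frac12-C/N_j)$, and the third has modulus at least $a_j(1-CK/\beta)$. Here $N_j\to+\infty$ and $K/\beta\to0$. By (6),
$$R_j+a_j\asymp N_j^{-\delta}W\Big(\frac1{\sqrt\beta}+\frac1K\Big)\asymp t_j^{-\varrho_\delta}.$$
In addition, the first component of $g+A^*\lambda$ has modulus at least $\epsilon$. This proves the first two bounds. If $s\le2p-2q$, then $K\lesssim\sqrt\beta$, and so $a_j\asymp t_j^{-\varrho_\delta}$. ∎

**Remark 4.1.** A fixed augmentation does not remove the obstruction. If $\frac\rho2\|Ax-b\|^2$ is added to the Lagrangian in (2), then $g_3$ is replaced by $g_3-\rho y$. This function still satisfies (18), so the proof is unchanged.

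The exponents $p$ and $p/2$ are already optimal in the plane.

**Theorem 4.2.** *Suppose that Assumption 2.1 holds, and let $l\ge1$ be an integer. On $\mathbb R^2$ take*
$$f=\tfrac12\operatorname{dist}^2(\cdot,\mathcal C),\qquad \mathcal C=\{(z,y):y\le-(z-1)^{2l}\},\qquad A(z,y)=y,\qquad b=0.$$
*This problem is admissible, with $\Omega=\{((1,0),0)\}$. No solution of (2) satisfies $\mathcal R(t)=\mathcal O(t^{-\mu})$ with $\mu>p$, or $|\lambda(t)|=\mathcal O(t^{-\mu})$ with $\mu>\frac p2+\frac p{4l}$.*

*Proof.* The set $\mathcal C$ is closed and convex, and it meets the line $y=0$ only at $(1,0)$. This gives the first assertion.

Write $x=(z,y)$ and $g=(g_1,g_2)$. By Lemma 3.3, $|y|\lesssim\epsilon$ and $\|g\|^2=2f(x)\lesssim\epsilon$. The projection of $x$ onto $\mathcal C$ is $x-g$. Denote its first coordinate by $1+\zeta$. Then $\zeta^{2l}\le g_2-y\lesssim\sqrt\epsilon$, and so $z\to1$. Since $g$ is an outer normal to $\mathcal C$ at $x-g$, we have $g_2\ge0$ and
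$$|g_1|=2l|\zeta|^{2l-1}g_2\lesssim\epsilon^{\frac12-\frac1{4l}}g_2.$$
Averaging, and splitting the integral at $u/2$, gives
$$|\bar g_1|\lesssim\epsilon^{\frac12-\frac1{4l}}\bar g_2+e^{-u/(2\theta)}.$$
By (13), $\bar g_1=-(1+o(1))\epsilon$ and $\bar\lambda=-\bar g_2+\mathcal O(\epsilon)$. Hence $|\bar\lambda|\ge c_0\epsilon^{\frac12+\frac1{4l}}$ for large $u$. Both claims follow, because $|g_1|\le\mathcal R$ and power bounds pass to averages. ∎

Combining the upper and lower bounds gives the exact exponents.

**Corollary 4.1.** *Suppose that Assumption 2.1 holds, and let $\mu>0$.*

*(i) The estimate $\mathcal R(t)=\mathcal O(t^{-\mu})$ holds for all admissible problems and all solutions of (2) if and only if $\mu\le\min\{p,\varrho\}$.*

*(ii) The estimate $\|\lambda(t)-\lambda^*\|=\mathcal O(t^{-\mu})$ holds for all admissible problems in which $A$ has closed range, and all solutions of (2), if and only if $\mu\le\min\{p/2,\varrho\}$.*

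*Both equivalences remain true within the class of finite-dimensional problems with one scalar constraint.*

*Proof.* Sufficiency is Theorem 3.1. Theorem 4.2 excludes $\mu>p$ in (i) and, with $l$ large, $\mu>p/2$ in (ii).

If $\varrho<\mu\le p$, then $s>-2q$, because $1+q+s>p$. If $\varrho<\mu\le p/2$, then in addition $s<2p-2q$ by (3). In these cases apply Theorem 4.1, with $\delta>0$ so small that $\varrho_\delta<\mu$. ∎

**Remark 4.2.** Solving $\varrho\ge p$ shows that, under Assumption 2.1, the rate $\mathcal R(t)=\mathcal O(t^{-p})$ is guaranteed exactly when
$$p\le1-q,\qquad\text{or}\qquad p\le2(1-q)\ \text{ and }\ s\ge3p-2.$$
In the parameter range of [8], the exact exponents in Corollary 4.1 are $p$ and $p/2$. For the system of [7], with any $p>0$, they are $\min\{p,1\}$ and $\min\{p/2,1\}$.

**Remark 4.3.** Take $q=\frac12$, $s=0$ and $p=\frac54$. The objective residual and the feasibility violation are $\mathcal O(t^{-5/4})$. The KKT residual is $\mathcal O(t^{-5/4})$ for quadratic programs and $\mathcal O(t^{-1})$ for unconstrained problems. With one scalar constraint and a general convex objective with Lipschitz gradient, its worst-case order is exactly $t^{-1/2}$, and so is that of the multiplier error.

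## 5. Conclusion

For convex objectives with Lipschitz gradient, and under Assumption 2.1, we have found the exact worst-case exponent of the KKT residual along (2), and that of the multiplier error when $A$ has closed range. The restriction $p<1-q$ of [8] can be lifted for the objective and the feasibility. For the primal-dual pair, $t^{-(1-q)}$ is a true barrier as long as $s\le p-2q$. Stronger time scaling raises $\varrho$ only up to $1-q+p/2$.

The resonant example concerns a particular trajectory, and its dimension grows as $\delta\to0$. We leave open the exact exponents in a fixed dimension and for smoother objectives.
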